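# Non-stationarity as a substitute for fractional smoothness in the SPDE approach: lower bounds and a construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random fields defined by $L^\beta u=\mathcal W$ have standard Markov approximations when $2\beta\in\mathbb N$. For other exponents, the rational SPDE approach of Bolin and Kirchner adds a rational approximation of the fractional power. We ask whether this step can be avoided by changing the coefficients of $L$. We admit all divergence-form operators of that approach on a convex polytope in $\mathbb R^d$, with no common bound on their ellipticity or Lipschitz constants.

We prove that a field with exponent $\beta>d/4$ is a mean-square limit of fields with exponent $\gamma>d/4$ if and only if $\gamma=\beta$ for $d\le2$, and if and only if $\gamma\ge\beta$ for $d=3$. For $d\le2$, a fractional model has positive distance from the union of all non-fractional models. For bounded exponents, this lower bound persists when the field may be rescaled by a function of bounded contrast. For $\gamma=1$, $d\in\{2,3\}$ and Matérn targets with $\beta<1$, we also prove a lower bound in the supremum norm that allows every positive continuous rescaling. The constants in the lower bounds are not explicit.

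## 1. Introduction

The stochastic partial differential equation (SPDE) approach of Lindgren et al. (2011) specifies a Gaussian random field on a domain $\mathcal D\subset\mathbb R^d$ through
$$
L^\beta u=\mathcal W,\qquad Lu=-\nabla\cdot(\mathbf H\nabla u)+\kappa^2u, \tag{1.1}
$$
where $\mathcal W$ is Gaussian white noise. The model can be made more flexible by letting $\mathbf H$ and $\kappa$ vary in space, or by letting $\beta$ be fractional, by which we mean $2\beta\notin\mathbb N$. The first extension leaves the sparsity of the finite element matrices unchanged. The second does not.

Bolin and Kirchner (2020) made fractional exponents available for inference by means of a rational approximation. Their Theorem 3.3 gives mean-square convergence as the mesh is refined and the rational degree grows, and a higher degree means denser matrices. In their application to precipitation data, they ask which of the two extensions matters more. They compare fractional models with a non-stationary model having $\beta=1$ and find in favor of the fractional exponent. Svee and Fuglstad (2025) add varying anisotropy and find that the answer depends on the data set.

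Both studies expand the coefficients in a fixed set of basis functions. This leaves open whether a non-fractional model with sufficiently rich coefficients could reproduce a fractional field to any accuracy. If so, convergence could be obtained with no rational approximation at all.

In this work we answer this question for the class (1.1). Fix a solution $u$ of (1.1) and put
$$
e(\gamma):=\inf_{\widetilde L}\ \|u-\widetilde L^{-\gamma}\mathcal W\|_{L_2(\Omega;L_2(\mathcal D))},\qquad\gamma>d/4,
$$
where $\widetilde L$ ranges over all operators satisfying the assumptions of Bolin and Kirchner (2020). We show that
$$
e(\gamma)=0\quad\Longleftrightarrow\quad
\begin{cases}\gamma=\beta,& d\in\{1,2\},\\ \gamma\ge\beta,& d=3.\end{cases} \tag{1.2}
$$
In three dimensions, every fractional model is therefore a limit of non-fractional ones. In the plane, the exponent is a continuous function of the covariance operator on the whole class (1.1).

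The planar case is the main contribution. Since the coefficients may tend both to zero and to infinity, eigenvalue asymptotics and elliptic regularity give no uniform information about the approximating operators. The obstruction is topological: an approximation of a rougher field would yield a drawing of the complete graph $K_5$ in which disjoint edges do not meet.

We review earlier work in §2 and state the results in §3. Consequences for inference follow in §4, and §5 discusses what remains open. The four appendices contain (A) the construction of a limit operator, (B) the proof of the main lower bound, (C) the three-dimensional construction, and (D) the lower bound in the supremum norm.

## 2. Earlier results on limits of elliptic models

A stationary Matérn field is Markov only if $2\beta\in\mathbb N$ (Rozanov, 1977). This does not settle the question, because the Markov property need not survive a limit. Likewise, different exponents give singular Gaussian measures, both for constant coefficients (Bolin and Kirchner, 2020, Theorem 6.1) and for smooth ones (Bolin and Kirchner, 2023). However, singular measures can be arbitrarily close in mean square. Later error analyses, such as those of Bolin et al. (2024) and Almeida-Sousa et al. (2026), keep the operator $L$ fixed.

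Sequences of operators are studied in homogenization theory. Limits of diffusion energies are Dirichlet forms, which may be non-local (Mosco, 1994). For $d\ge3$, Camar-Eddine and Seppecher (2002) showed that all Dirichlet forms arise as Mosco limits. The mechanism behind the case $d=3$ of (1.2) is theirs. Mosco convergence does not imply mean-square convergence of the fields, and what we add in that case is the required control of the whole spectrum.

The closest planar results known to us are those of Briane and Casado-Díaz (2007, 2008), who showed that limits of *equicoercive* diffusion energies remain local. Equicoercivity forces the eigenvalues of a limit to grow at least like $j^{2/d}$, so it excludes the limits $L^s$, $0<s<1$, from the outset. These are exactly the limits relevant for $\gamma>\beta$, and we rule them out without a uniform coercivity assumption. The idea of playing nodal domains against a non-planar graph is familiar from spectral graph theory (Colin de Verdière, 1990; van der Holst, 1995).

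## 3. Approximation by models of a different order

### 3.1. The model class

Let $\mathcal D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded, open, convex polytope. We write $(\cdot,\cdot)$ for the inner product of $L_2=L_2(\mathcal D)$, and $\|\cdot\|$ for both its norm and the operator norm.

Let $\mathfrak L$ be the set of operators $L$ as in (1.1), with homogeneous Dirichlet or Neumann conditions, such that:

I. $\mathbf H$ is symmetric, Lipschitz continuous and uniformly positive definite on $\overline{\mathcal D}$.

II. $\kappa\in L_\infty(\mathcal D)$, and $\operatorname{ess\,inf}\kappa>0$ in the Neumann case.

The constants in I–II may depend on $L$ in any way. The form domain $V$ of $L$ is $H_0^1(\mathcal D)$ or $H^1(\mathcal D)$. We use the following standard properties of each $L\in\mathfrak L$ (Grisvard, 2011, §3.2; Davies, 1989).

* The eigenvalues satisfy $\lambda_j\asymp j^{2/d}$.
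* We have $C_c^\infty(\mathcal D)\subset\mathscr D(L)\subset H^2(\mathcal D)$. Hence $L^{-r}\colon L_2\to C(\overline{\mathcal D})$ is bounded for $r>d/4$.
* The semigroup $e^{-tL}$ preserves positivity, and $e^{-tL}1\le1$. The first eigenfunction $\varphi$ can be taken strictly positive in $\mathcal D$.

Non-stationary models often contain a positive scaling function $\tau\in C(\overline{\mathcal D})$. The solution of $L^\gamma(\tau u)=\mathcal W$ has covariance operator $\tau^{-1}L^{-2\gamma}\tau^{-1}$.

### 3.2. The lower bound

The following theorem is proven in Appendices A and B.

**Theorem 3.1.** *Let $L,L_n\in\mathfrak L$ and $\beta,\gamma_n>d/4$, and let $\tau_n\in C(\overline{\mathcal D})$ be positive. Assume that one of the following holds:*

*(a) $\tau_n\equiv1$ for all $n$;*

*(b) $\sup_n\gamma_n<\infty$ and $\sup_n(\max\tau_n/\min\tau_n)<\infty$.*

*If $\|\tau_n^{-1}L_n^{-2\gamma_n}\tau_n^{-1}-L^{-2\beta}\|\to0$, then $\liminf_n\gamma_n\ge\beta$. If moreover $d\le2$, then $\gamma_n\to\beta$.*

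Suppose that two centered fields $u,\widetilde u$ are at distance $\varepsilon$ in $L_2(\Omega;L_2)$. Then their covariance operators differ in norm by at most $\varepsilon(\varepsilon+2\|u\|_{L_2(\Omega;L_2)})$. Thus Theorem 3.1 gives the "only if" part of (1.2), as well as the following bound.

**Corollary 3.2.** *Let $d\le2$, and let $u$ solve (1.1) with $L\in\mathfrak L$, $\beta>d/4$ and $2\beta\notin\mathbb N$. There is $c>0$ such that*
$$
\|\widetilde L^{-2\gamma}-L^{-2\beta}\|\ge c\qquad\text{and}\qquad\|u-\widetilde u\|_{L_2(\Omega;L_2)}\ge c
$$
*for all $\widetilde L\in\mathfrak L$, all $\gamma>d/4$ with $2\gamma\in\mathbb N$, and every centered field $\widetilde u$ with covariance $\widetilde L^{-2\gamma}$, however it is coupled with $u$.*

*Remark 3.3.* The operator norm is dominated by the $L_2(\mathcal D\times\mathcal D)$-norm of the kernel, so the lower bound also holds for covariance functions in that norm. Taking $\gamma_n=\gamma$ large and $\beta=s\gamma$ in Theorem 3.1 gives a deterministic statement: for $d\le2$ and $s>0$, $s\neq1$, the power $L^s$ is not a norm resolvent limit of operators in $\mathfrak L$.

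### 3.3. The three-dimensional case

For $d=3$, the inequality in Theorem 3.1 is the only constraint. The next result, proven in Appendix C, completes (1.2).

**Theorem 3.4.** *Let $d=3$, $L\in\mathfrak L$, $\gamma>\beta>3/4$ and $\varepsilon>0$. There is an operator $\widetilde L=-\nabla\cdot(a\nabla)+\widetilde\kappa^2$ in $\mathfrak L$, with scalar $a\in C^\infty(\overline{\mathcal D})$ and the same type of boundary condition as $L$, such that*
$$
\|L^{-\beta}\mathcal W-\widetilde L^{-\gamma}\mathcal W\|_{L_2(\Omega;L_2)}<\varepsilon .
$$

### 3.4. Unrestricted scaling functions

For the standard choice $\gamma=1$, the restriction on $\tau$ can be removed if the error is measured uniformly. The noise may then be rescaled as well, as in Svee and Fuglstad (2025). The proof is given in Appendix D.

**Theorem 3.5.** *Let $d\in\{2,3\}$ and $d/4<\beta<1$, and let $B\subset\mathcal D$ be an open ball. Suppose that*
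$$
\varrho(x,y)=\varrho_M(x-y)+\varrho_0(x,y),\qquad\varrho(x,x)>0,\qquad x,y\in B,
$$
*where $\varrho_M$ is a Matérn covariance with smoothness $\nu=2\beta-d/2$ and $\varrho_0\in C^\infty(B\times B)$. Then there is $c>0$ such that, for all $\widetilde L\in\mathfrak L$ and all positive $\tau,\varsigma\in C(\overline{\mathcal D})$, the covariance function $\widetilde\varrho$ of the solution of $\widetilde L(\tau\widetilde u)=\varsigma\,\mathcal W$ satisfies*
$$
\sup_{B\times B}|\widetilde\varrho-\varrho|\ge c .
$$

*Remark 3.6.* The theorem covers the exponential covariance in the plane. It also covers (1.1) with $L=\kappa^2-\Delta$, constant $\kappa>0$ and $\beta<1$. Indeed, the heat kernels of $\mathcal D$ and $\mathbb R^d$ differ by a function whose spatial derivatives are locally bounded in $\mathcal D\times\mathcal D$, uniformly in time. For these targets and $\gamma=1$, the covariance functions in Theorem 3.4 therefore cannot converge uniformly.

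## 4. Consequences for inference

Suppose that $R$ independent replicates of a solution $u$ of (1.1) are observed, possibly partially and with noise. Let $\widehat{\mathcal C}_R$ be any estimator with $\|\widehat{\mathcal C}_R-L^{-2\beta}\|\to0$ almost surely. Leaving the coefficients completely free gives the profile distance
$$
\Delta_R(\gamma):=\inf_{\widetilde L\in\mathfrak L}\|\widetilde L^{-2\gamma}-\widehat{\mathcal C}_R\|,\qquad\gamma>d/4 .
$$

**Corollary 4.1.** *If $d\le2$ and $\Delta_R(\widehat\beta_R)\le\inf_\gamma\Delta_R(\gamma)+1/R$, then $\widehat\beta_R\to\beta$ almost surely. If $d=3$, then $\Delta_R$ is non-increasing in $\gamma$, whatever the data.*

*Proof.* In the first case there are $\widehat L_R\in\mathfrak L$ with $\|\widehat L_R^{-2\widehat\beta_R}-L^{-2\beta}\|\le2\|\widehat{\mathcal C}_R-L^{-2\beta}\|+2/R$, and Theorem 3.1 applies. In the second case, Theorem 3.4 shows that every covariance $\widetilde L^{-2\gamma}$ is a norm limit of covariances with any given larger exponent. ∎

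The difficulty for $d=3$ is not tied to this estimator. Consider data
$$
Y_{ij}=u_j(x_{ij})+\varepsilon_{ij},\qquad i\le N,\ j\le R,
$$
with independent errors $\varepsilon_{ij}\sim\mathsf N(0,\sigma^2)$, $\sigma>0$. Assume that each location is uniformly distributed on $\mathcal D$, and that locations, fields and errors are independent of each other.

**Corollary 4.2.** *Let $d=3$ and $\gamma>\beta$. A test which has level $\alpha$ under all models $\widetilde L^\gamma\widetilde u=\mathcal W$, $\widetilde L\in\mathfrak L$, has power at most $\alpha$ against $u$, for all $N$ and $R$.*

*Proof.* Couple the replicates as in Theorem 3.4, and condition on the fields and the locations. By the inequalities of Pinsker and Jensen, the two laws of the data are within total variation distance $(NR/|\mathcal D|)^{1/2}\varepsilon/(2\sigma)$. Let $\varepsilon\to0$. ∎

## 5. Discussion

We have determined when a model of the form (1.1) can be approximated in mean square by models of another order. For $d\le2$, no choice of coefficients removes the error caused by the restriction $2\beta\in\mathbb N$. For $d=3$ this error can be made arbitrarily small. Evidence against all non-fractional models from data as in Corollary 4.2 must then rest on assumptions about the coefficients.

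The coefficients in Theorem 3.4 have fine structure and high contrast, and we do not propose them as a numerical method. Our lower bounds concern the continuous models rather than their discretizations. They come from compactness arguments and do not say how large the unavoidable error is in practice. We also leave open whether Theorem 3.1 holds with no restriction on $\tau_n$.

## Appendix A. The limit operator

Assume the hypotheses of Theorem 3.1, and write $\mathcal C_n:=\tau_n^{-1}L_n^{-2\gamma_n}\tau_n^{-1}$ and $\mathcal C:=L^{-2\beta}$. The class $\mathfrak L$ is closed under multiplication by positive constants. We may thus assume that $1\le\tau_n\le M$ and, after multiplying all covariances by one constant, that $M^2\|\mathcal C_n\|\le1$. In particular, $L_n\ge1$ and $L\ge1$.

Every subsequence has a further subsequence along which
$$
\theta_n:=\frac1{2\gamma_n}\to\theta\in[0,2],\qquad m_n:=\tau_n^2\to m\quad\text{weakly* in }L_\infty(\mathcal D).
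$$
Fix such a subsequence and put $s:=2\beta\theta$. It suffices to show that $s\le1$, with equality if $d\le2$. Note that $\theta=0$ can occur only in case (a), where $m=1$.

Let $(v,w)_m:=(mv,w)$. The operators
$$
T_n:=\mathcal C_nm_n=\tau_n^{-1}L_n^{-2\gamma_n}\tau_n,\qquad T:=\mathcal Cm
$$
are self-adjoint for $(\cdot,\cdot)_{m_n}$ and $(\cdot,\cdot)_m$, respectively. They are compact and injective, with spectrum in $[0,1]$. With $b_\theta(t):=(t^{-\theta}-1)/\theta$ and $b_0(t):=-\log t$, define the non-negative operators
$$
A_n:=b_{\theta_n}(T_n)=\theta_n^{-1}\tau_n^{-1}(L_n-1)\tau_n,\qquad A:=b_\theta(T).
$$
Let $\mathcal E_n,\mathcal E$ be their quadratic forms in the weighted inner products, with the value $+\infty$ off the form domains. For $\mu>0$, set
$$
J_{\mu,n}:=\mu(\mu+A_n)^{-1},\qquad J_\mu:=\mu(\mu+A)^{-1}.
$$
By §3.1, $J_{\mu,n}$ preserves positivity and maps $L_2$ into $C(\overline{\mathcal D})$. By the spectral theorem,
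$$
\mu(v-J_\mu v,v)_m\uparrow\mathcal E(v)\qquad\text{as }\mu\to\infty, \tag{A.1}
$$
and likewise for $\mathcal E_n$.

**Lemma A.1.**

*(i) If $m_nv_n\rightharpoonup mv$ weakly in $L_2$, in particular if $v_n\to v$ in $L_2$, then $J_{\mu,n}v_n\to J_\mu v$ in $L_2$. Hence $J_\mu$ preserves positivity.*

*(ii) If $v_n\to v$ in $L_2$, then $\mathcal E(v)\le\liminf_n\mathcal E_n(v_n)$.*

*(iii) If $g$ is bounded and compactly supported in $\mathcal D$, then $J_\mu g$ is continuous.*

*(iv) If $\phi\in C_c(\mathcal D)$, then $J_\mu\phi\to\phi$ uniformly as $\mu\to\infty$.*

*Proof.* (i) Since $\mathcal C_n\to\mathcal C$ in norm and $\mathcal C$ is compact, $T_nv_n\to Tv$. By induction, $T_n^kv_n\to T^kv$ for all $k\ge1$. The functions $\mu/(\mu+b_{\theta_n})$ converge uniformly on $[0,1]$ to $\mu/(\mu+b_\theta)$, which is continuous and vanishes at $0$. Approximate this limit by polynomials without constant term, and use $\|F(T_n)\|\le M\sup_{[0,1]}|F|$.

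(ii) We have $\mathcal E_n(v_n)\ge\mu(v_n-J_{\mu,n}v_n,v_n)_{m_n}\to\mu(v-J_\mu v,v)_m$. Now apply (A.1).

(iii) The semigroup $P_t:=e^{-tA}=\lim_kJ_{k/t}^k$ preserves positivity and commutes with $T$. The map $T\colon L_2\to C(\overline{\mathcal D})$ is bounded and has range $\mathscr D(L^{2\beta})$. Therefore
$$
\sup_{t>0}\|P_tw\|_\infty<\infty,\qquad\lim_{\mu\to\infty}\|J_\mu w-w\|_\infty=0\qquad\text{for }w\in\mathscr D(L^{2\beta}). \tag{A.2}
$$
This applies to the first eigenfunction $\varphi$ of $L$. Since $|g|\le C\varphi$, we get $\sup_t\|P_tg\|_\infty<\infty$. In view of $J_\mu=\int_0^\infty\mu e^{-\mu t}P_t\,dt$, it remains to show that $P_tg$ is continuous for $t>0$.

If $\theta>0$, this holds because $T^{-1}P_t$ is bounded on $L_2$. If $\theta=0$, then
$$
P_tg=L^{-2\beta t}g=\frac1{\Gamma(2\beta t)}\int_0^\infty r^{2\beta t-1}e^{-rL}g\,dr,
$$
where $e^{-rL}g$ is continuous and $|e^{-rL}g|\le Ce^{-r}\varphi$.

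(iv) For each $\varepsilon>0$ there is $w\in\mathscr D(L^{2\beta})$ with $|\phi-w|\le\varepsilon\varphi$. To see this, we may mollify and assume $\phi\in C_c^\infty(\mathcal D)$. Then $|L\phi|\le C\varphi$, so that
$$
|\phi-e^{-rL}\phi|\le\int_0^re^{-tL}|L\phi|\,dt\le Cr\varphi,
$$
and we take $w=e^{-rL}\phi$ with $r$ small. Now $|J_\mu\phi-\phi|\le|J_\mu w-w|+\varepsilon(J_\mu\varphi+\varphi)$, and (A.2) gives the claim. ∎

## Appendix B. Proof of the lower bound

### B.1. Oscillating test functions

The operator $J_\mu$ is symmetric and preserves positivity. Hence there is a symmetric positive Radon measure $\pi_\mu$ on $\mathcal D\times\mathcal D$ such that
$$
\mu(J_\mu v,w)_m=\iint v(x)w(y)\,d\pi_\mu,\qquad v,w\in C_c(\mathcal D);
$$
see Fukushima et al. (2011, Lemma 1.4.1).

Fix a non-zero $\phi\in C_c^\infty(\mathcal D)$ with $\phi\ge0$. For $k\in\mathbb N_0$, put $\phi_k(x):=e^{ikx_1}\phi(x)$ and $q(k):=\mathcal E(\phi_k)$, where $\mathcal E$ is extended as a Hermitian form.

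**Lemma B.1.** *We have $s\le1$, the form $\mathcal E$ is finite on $C_c^\infty(\mathcal D)$, and $q$ is unbounded. If $s<1$, then $q(k)=o(k^2)$. Moreover,*
$$
q(k)-q(0)=\lim_{\mu\to\infty}\iint\bigl(1-\cos k(x_1-y_1)\bigr)\phi(x)\phi(y)\,d\pi_\mu. \tag{B.1}
$$

*Proof.* As $k\to\infty$, we have $\|\phi_k\|=\|\phi\|$, $\|L^{1/2}\phi_k\|\asymp k$ and $\|L\phi_k\|=O(k^2)$. Convexity of $r\mapsto\log\|L^{r/2}\phi_k\|$ then gives $\|L^{r/2}\phi_k\|\asymp k^r$ for $0\le r\le2$.

Let $\theta>0$. Since $T^{-1}=m^{-1}L^{2\beta}$, we have $\|T^{-1}v\|_m\asymp\|L^{2\beta}v\|$. Interpolation with parameter $\theta/2\le1$ yields
$$
\theta\,\mathcal E(v)+\|v\|_m^2=\|T^{-\theta/2}v\|_m^2\asymp\|L^{s/2}v\|^2 .
$$
Thus, if $0<s\le2$, then $\mathcal E$ is finite on $C_c^\infty(\mathcal D)$ and $q(k)\asymp k^{2s}$.

If $s=0$, then $A=2\beta\log L\le4\beta L^{1/2}$. So $\mathcal E$ is again finite on $C_c^\infty(\mathcal D)$, and $q(k)=O(k)$. Here $q$ is unbounded because the form domain embeds compactly in $L_2$, while $\phi_k\rightharpoonup0$ with constant norm.

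For $s\le2$, formula (B.1) follows from (A.1) and $|\phi_k|=\phi$. Since $1-\cos kz\le k^2(1-\cos z)$, it gives $q(k)=O(k^2)$. Hence $s\le1$.

Finally, suppose that $s>2$ and put $\theta':=1/\beta<\theta$. The operator
$$
b_{\theta'}(T)=\bigl((1+\theta A)^{\theta'/\theta}-1\bigr)/\theta'
$$
is a Bernstein function of $A$, so its resolvents preserve positivity by subordination. The preceding argument applies to it with $s$ replaced by $2$. It gives $2\le1$, a contradiction. ∎

### B.2. Nodal domains

In this subsection we fix $\mu$ and write $J_n:=J_{\mu,n}$ and $J:=J_\mu$.

Suppose that $v\in V$ is continuous in $\mathcal D$ and that $U$ is a union of connected components of $\{v>0\}$. Then $v\mathbb 1_U\in V$, with gradient $\mathbb 1_U\nabla v$. This standard fact follows by letting $\varepsilon\to0$ in $(v-\varepsilon)^+\mathbb 1_U$, which agrees locally with $(v-\varepsilon)^+$ or with $0$. In the Dirichlet case one also uses $0\le v\mathbb 1_U\le v^+$.

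Now let $f$ be continuous with $\mathcal E_n(f)<\infty$, and let $U$ be a union of components of $\{f>0\}$. Applying this fact to $v=\tau_nf$ gives
$$
\mathcal E_n(f,f\mathbb 1_U)=\mathcal E_n(f\mathbb 1_U),\qquad\text{hence}\qquad\mathcal E_n(f-2f\mathbb 1_U)=\mathcal E_n(f). \tag{B.2}
$$

The next lemma is the key step. It obtains connectedness from convergence in $L_2$, using only the regularity of the limit.

**Lemma B.2.** *Let $\psi\in C_c(\mathcal D)$, and let $O\subset\mathcal D$ be a non-empty connected open set on which $J\psi>J\psi^-$. Then, for large $n$, there are connected components $U_n$ of $\{J_n\psi>0\}$ such that $|O\setminus U_n|\to0$.*

*Proof.* Put $f_n:=J_n\psi$. We first show that, for every union $U$ of components of $\{f_n>0\}$,
$$
f_n\le J_n(\mathbb 1_U\psi^+)\qquad\text{on }U. \tag{B.3}
$$
Let $F:=J_n(\mathbb 1_U\psi^+)$ and $w:=(f_n-F)^+\mathbb 1_U$. As $F\ge0$, the set $U\cap\{f_n>F\}$ is a union of components of $\{f_n-F>0\}$. By (B.2),
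$$
\mathcal E_n(w)+\mu\|w\|_{m_n}^2=\bigl((A_n+\mu)(f_n-F),w\bigr)_{m_n}=\mu(\psi-\psi^+,w)_{m_n}\le0 .
$$
Thus $w=0$, which is (B.3).

Since $f_n\to J\psi$ in $L_2$ and $J\psi>0$ on $O$, we have $|O\setminus\{f_n>0\}|\to0$. Suppose that the lemma fails. Then there is $c\in(0,|O|/4]$ such that, along a subsequence, every component misses a subset of $O$ of measure at least $4c$.

For large $n$ in this subsequence, we can split $\{f_n>0\}$ into two unions of components $U_n,U_n'$, each meeting $O$ in measure at least $c$. Indeed, take for $U_n$ a single component with this property if there is one. Otherwise, add components until $|U_n\cap O|\in[c,2c]$.

Let $F_n:=J_n(\mathbb 1_{U_n}\psi^+)$. We apply (B.3) to both sets and use $J_n(\mathbb 1_{U_n'}\psi^+)\le J_n\psi^+-F_n$. This gives
$$
F_n\ge J_n\psi\quad\text{on }U_n,\qquad F_n\le J_n\psi^-\quad\text{on }U_n'.
$$
Along a further subsequence, $m_n\mathbb 1_{U_n}\psi^+\rightharpoonup mg$ for a bounded, compactly supported $g$. By Lemma A.1(i) and (iii), the functions $F_n$, $J_n\psi$, $J_n\psi^-$ converge in $L_2$ to the continuous functions $Jg$, $J\psi$, $J\psi^-$. We may assume that they also converge almost everywhere.

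Almost every point of $O$ belongs to $\limsup U_n$ or to $\limsup U_n'$, and each of these sets meets $O$ in measure at least $c$. Hence
$$
\{x\in O:Jg\ge J\psi\}\qquad\text{and}\qquad\{x\in O:Jg\le J\psi^-\}
$$
are both non-empty, and their union is dense in $O$. They are relatively closed, so they cover $O$. They are disjoint by assumption. This contradicts the connectedness of $O$. ∎

### B.3. Locality of the limit for $d\le2$

We use the van Kampen–Flores theorem in the following form: for every continuous map from the complete graph $K_5$ to $\mathbb R^2$, there are two edges without a common vertex whose images intersect (Matoušek, 2003, Chapter 5).

**Lemma B.3.** *Let $d\le2$. Then $\pi_\mu(K)\to0$ as $\mu\to\infty$ for every compact set $K\subset\mathcal D\times\mathcal D$ that is disjoint from the diagonal.*

*Proof.* Fix distinct points $z_1,z_2\in\mathcal D$. We construct non-negative $\chi_1,\chi_2\in C_c^\infty(\mathcal D)$ with disjoint supports, $\chi_i(z_i)=1$ and $\mathcal E(\chi_1,\chi_2)\ge0$. By polarization of (A.1),
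$$
0\le\lim_{\mu\to\infty}\iint\chi_1(x)\chi_2(y)\,d\pi_\mu=-\mathcal E(\chi_1,\chi_2).
$$
The limit then vanishes, and a finite covering of $K$ proves the lemma. We first consider $d=2$.

*Step 1: test functions.* The graph $K_5$ without the edge $\{1,2\}$ is planar. Draw it in $\mathcal D$ without crossings, with vertices $z_1,\dots,z_5$ and arcs $\Gamma_e$. For instance, let $z_3,z_4,z_5$ form a small triangle around $z_1$. Put $\Gamma_{12}:=\{z_1,z_2\}$. Then $\Gamma_e\cap\Gamma_{e'}=\emptyset$ whenever $e,e'$ are disjoint edges of $K_5$.

Choose $\zeta_e\in C_c^\infty(\mathcal D;[0,1])$, supported so close to $\Gamma_e$ that disjoint edges give disjoint supports. We also require the following.

* For $e\ne\{1,2\}$, we have $\zeta_e=1$ on a connected open set $O_e\supset\Gamma_e$.
* We have $\zeta_{12}=\chi_1+\chi_2$, where $\chi_i$ is a radially decreasing bump centered at $z_i$ with $\chi_i(z_i)=1$, and the two bumps have disjoint supports.

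Let $\chi\in C_c^\infty(\mathcal D;[0,1])$ equal $1$ on all these supports. For $0<\eta<1/2$, define
$$
\psi_{12}:=\zeta_{12}-\eta\chi,\qquad\psi_e:=\zeta_e-(1-\eta)\chi\quad\text{for }e\ne\{1,2\}.
$$
For disjoint edges, $\psi_e+\psi_{e'}\le\zeta_e+\zeta_{e'}-\chi\le0$. Since $J_{\mu,n}$ preserves positivity,
$$
\{J_{\mu,n}\psi_e>0\}\cap\{J_{\mu,n}\psi_{e'}>0\}=\emptyset\qquad\text{if }e\cap e'=\emptyset. \tag{B.4}
$$

*Step 2: the two bumps lie in different nodal domains.* We have $\psi_e=\eta$ on $O_e$, and $\psi_{12}>\eta$ on the discs $O^i:=\{\chi_i>2\eta\}$. By Lemma A.1(iv), Lemma B.2 applies to all these sets once $\mu\ge\mu(\eta)$. Fix such a $\mu$. We obtain components $U_{n,e}$ of $\{J_{\mu,n}\psi_e>0\}$ and components $U_n^1,U_n^2$ of $\{J_{\mu,n}\psi_{12}>0\}$ with
$$
|O_e\setminus U_{n,e}|\to0,\qquad|O^i\setminus U_n^i|\to0 .
$$
At each vertex $j$, the four sets $O_e$ or $O^j$ associated with the incident edges contain a common ball around $z_j$. For large $n$, the four corresponding components therefore have a common point $y_j$.

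Suppose that $U_n^1=U_n^2$ for such an $n$. Open connected sets are path connected. So, for each of the ten edges $e=\{i,j\}$, we can join $y_i$ to $y_j$ inside $\{J_{\mu,n}\psi_e>0\}$. By (B.4), this contradicts the van Kampen–Flores theorem. Hence $U_n^1\cap U_n^2=\emptyset$ for all large $n$.

For $d=1$, replace the nine arcs by a single point $\Gamma_e$ between $z_1$ and $z_2$, regarded as an edge disjoint from $\{1,2\}$. If $U_n^1=U_n^2$ for a large $n$, then this interval contains $O_e$ and meets $U_{n,e}$. This contradicts (B.4), so the same conclusion holds.

*Step 3: a change of sign.* Let $f_n:=J_{\mu,n}\psi_{12}$ and $w_n:=f_n-2f_n\mathbb 1_{U_n^2}$. By (B.2) and Lemma A.1(i),
$$
\mathcal E_n(w_n)=\mathcal E_n(f_n)=\mu(\psi_{12}-f_n,f_n)_{m_n}\longrightarrow\mathcal E(J_\mu\psi_{12})\le\mathcal E(\psi_{12}).
$$
Furthermore,
$$
\|w_n-(\chi_1-\chi_2)\|\le\|f_n-\zeta_{12}\|+2\|\chi_1\mathbb 1_{U_n^2}\|+2\|\chi_2\mathbb 1_{\mathcal D\setminus U_n^2}\|.
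$$
By Step 2, and since $\chi_i\le2\eta$ outside $O^i$, the upper limit of the right-hand side is at most $\|J_\mu\psi_{12}-\psi_{12}\|+C\eta$.

Now take $\eta_k\to0$, and choose first $\mu_k$ and then $n_k\uparrow\infty$ sufficiently large. The resulting functions $w_{n_k}$ converge to $\chi_1-\chi_2$ in $L_2$, and $\limsup_k\mathcal E_{n_k}(w_{n_k})\le\mathcal E(\chi_1+\chi_2)$. Lemma A.1(ii) gives $\mathcal E(\chi_1-\chi_2)\le\mathcal E(\chi_1+\chi_2)$, that is, $\mathcal E(\chi_1,\chi_2)\ge0$. ∎

*Proof of Theorem 3.1.* Lemma B.1 shows that $s\le1$. Let $d\le2$. By Lemma B.3, only an arbitrarily small neighborhood of the diagonal contributes to the limit in (B.1). Since $(1-\cos kz)/(1-\cos z)\to k^2$ as $z\to0$, we obtain
$$
q(k)-q(0)=k^2\bigl(q(1)-q(0)\bigr),\qquad k\in\mathbb N .
$$
As $q$ is unbounded, $q(1)>q(0)$. Thus $q(k)$ is not $o(k^2)$, and Lemma B.1 gives $s=1$. ∎

## Appendix C. The construction in three dimensions

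We join small conducting balls by thin wires. Producing non-local terms with such inclusions is the idea of Camar-Eddine and Seppecher (2002) and their predecessors. The scaling of the balls is that of Cioranescu and Murat (1982).

We need two convergence principles. Let $\mathcal F$ be a continuous, coercive quadratic form on a closed subspace of $V$, extended by $+\infty$. We denote by $G_{\mathcal F}f$ the minimizer of $\mathcal F(v)-2(f,v)$.

**Lemma C.1.** *(i) Let $\mathcal F_N,\mathcal F\ge\delta\|\cdot\|_{H^1}^2$ be such forms, with $\delta>0$. Suppose that $v_N\to v$ in $L_2$ implies $\mathcal F(v)\le\liminf\mathcal F_N(v_N)$. Suppose also that, for each $v$ in an $H^1$-dense subset of the domain of $\mathcal F$, there are $v_N\to v$ in $L_2$ with $\mathcal F_N(v_N)\to\mathcal F(v)$. Then $\|G_{\mathcal F_N}-G_{\mathcal F}\|\to0$.*

*(ii) Let $G_N\to G$ in norm, where all operators are compact, self-adjoint and non-negative. Suppose that their $j$-th eigenvalues are at most $\omega_j$, where $\sum_j\omega_j^{2\gamma}<\infty$. Then $G_N^\gamma\to G^\gamma$ in Hilbert–Schmidt norm.*

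*Proof.* (i) Let $f_N\rightharpoonup f$. The functions $G_{\mathcal F_N}f_N$ are bounded in $H^1$, hence precompact in $L_2$. By the two hypotheses, every limit point minimizes $\mathcal F-2(f,\cdot)$. Thus $G_{\mathcal F_N}f_N\to G_{\mathcal F}f$. Since $G_{\mathcal F}$ is compact, norm convergence follows.

(ii) We have $G_N^\gamma\to G^\gamma$ in norm. The singular values of the difference with indices $2j-1$ and $2j$ are at most $2\omega_j^\gamma$. Apply dominated convergence. ∎

*Proof of Theorem 3.4.* The error in question is the Hilbert–Schmidt norm of $L^{-\beta}-\widetilde L^{-\gamma}$. Put $s:=\beta/\gamma\in(0,1)$. After a translation and a dilation, we may assume that $\mathcal D\subset(0,1)^3$.

*Step 1: a bounded interaction kernel.* Let $c_s:=s/\Gamma(1-s)$ and, for $t_0>0$,
$$
B_{t_0}:=c_s\int_{t_0}^\infty(1-e^{-tL})\,t^{-1-s}\,dt .
$$
Then $0\le L^s-B_{t_0}\le Ct_0^{1-s}L$. Choose $\delta:=C't_0^{1-s}$ with $C'$ large, and define $\mathcal F(v):=(B_{t_0}v,v)+\delta\|v\|_{H^1}^2$ on $V$. Comparison of the forms gives
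$$
(L^s+C''\delta L)^{-1}\le G_{\mathcal F}\le L^{-s}.
$$
Hence $G_{\mathcal F}\to L^{-s}$ in norm as $t_0\to0$. Lemma C.1(ii), with $\omega_j=\lambda_j^{-s}$, shows that $G_{\mathcal F}^\gamma\to L^{-\beta}$ in Hilbert–Schmidt norm.

Now fix $t_0$. It suffices to approximate $G_{\mathcal F}$ in operator norm by inverses of operators $\widetilde L$ of the required type whose forms dominate $\delta\|\cdot\|_{H^1}^2$. Indeed, Lemma C.1(ii) then applies with $\omega_j=C\delta^{-1}j^{-2/3}$, because $\gamma>3/4$.

Let $p_t$ be the heat kernel of $L$, and put
$$
k(x,y):=c_s\int_{t_0}^\infty p_t(x,y)\,t^{-1-s}dt,\qquad\widetilde\kappa^2:=\delta+c_s\int_{t_0}^\infty(1-e^{-tL}1)\,t^{-1-s}dt .
$$
The kernel $k$ is symmetric and non-negative. It is continuous on $\overline{\mathcal D}\times\overline{\mathcal D}$ by the eigenfunction expansion of $p_t$. The function $\widetilde\kappa^2$ is bounded and at least $\delta$. We have
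$$
\mathcal F(v)=\mathcal F_0(v)+\frac12\iint k(x,y)\bigl(v(x)-v(y)\bigr)^2dx\,dy,\qquad\mathcal F_0(v):=\int_{\mathcal D}\delta|\nabla v|^2+\widetilde\kappa^2v^2 .
$$

*Step 2: pairs of balls.* Let $\ell:=N^{-2}$. For $p,q\in\{0,\dots,N-1\}^3$, let $Q_{pq}:=p/N+q/N^2+(0,\ell)^3$, with center $x_{pq}$. Let $I$ be the set of ordered pairs $p\ne q$ such that $Q_{pq},Q_{qp}\subset\mathcal D$ and $k_{pq}:=k(x_{pq},x_{qp})>0$.

Write $\langle v\rangle_{pq}$ for the mean of $v$ over $Q_{pq}$. If $v_N\to v$ in $L_2$, then
$$
\sum_I\ell^3k_{pq}\bigl(\langle v_N\rangle_{pq}-\langle v_N\rangle_{qp}\bigr)^2\longrightarrow\iint k(x,y)\bigl(v(x)-v(y)\bigr)^2dx\,dy. \tag{C.1}
$$
For $v_N=v\in C(\overline{\mathcal D})$, this is convergence of Riemann sums on the grid of width $1/N$ in $\mathbb R^6$. The general case follows because the left-hand side is a non-negative quadratic form bounded by $C\|v_N\|^2$.

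For $(p,q)\in I$, let $B_{pq}$ be the closed ball around $x_{pq}$ whose radius $\rho_{pq}$ is defined by
$$
4\pi\delta\rho_{pq}=2k_{pq}\ell^3.
$$
Let $V_N$ consist of the $v\in V$ that are constant on each set $B_{pq}\cup B_{qp}$, and let $\mathcal F_N$ be the restriction of $\mathcal F_0$ to $V_N$. We verify the hypotheses of Lemma C.1(i). Let $S_N$ be the union of the balls of radius $r:=\ell^2$ around the points $x_{pq}$, $(p,q)\in I$. Then $|S_N|\to0$ and $\max\rho_{pq}/r\to0$.

For the lower bound, let $v_N\in V_N$ be bounded in $H^1$ and converge to $v$ in $L_2$. Since $\mathbb 1_{\mathcal D\setminus S_N}\nabla v_N\rightharpoonup\nabla v$,
$$
\liminf_N\int_{\mathcal D\setminus S_N}|\nabla v_N|^2\ge\int_{\mathcal D}|\nabla v|^2. \tag{C.2}
$$
Let $\sigma_{pq}(t)$ be the mean of $v_N$ over the sphere of radius $t$ around $x_{pq}$. The Cauchy–Schwarz inequality in the radial variable gives
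$$
\int_{t<|x-x_{pq}|<t'}|\nabla v_N|^2\ge4\pi t\,\bigl(\sigma_{pq}(t)-\sigma_{pq}(t')\bigr)^2. \tag{C.3}
$$
Take $t=\rho_{pq}$ and $t'=r$. As $\sigma_{pq}(\rho_{pq})=\sigma_{qp}(\rho_{qp})$, we obtain
$$
\delta\int_{S_N}|\nabla v_N|^2\ge\frac12\sum_I\ell^3k_{pq}\bigl(\sigma_{pq}(r)-\sigma_{qp}(r)\bigr)^2. \tag{C.4}
$$
Next take $t=r$ and $t'=\ell/2$ in (C.3). Together with the scaled trace and Poincaré inequalities, this gives
$$
\sum_I\ell^3\bigl(\sigma_{pq}(r)-\langle v_N\rangle_{pq}\bigr)^2\le C\ell^3r^{-1}\|\nabla v_N\|^2\to0 .
$$
Hence (C.1), (C.2) and (C.4) yield $\liminf\mathcal F_N(v_N)\ge\mathcal F(v)$.

For the recovery sequence, let $v\in V\cap C^\infty(\overline{\mathcal D})$. Let $\zeta_{pq}$ be the continuous function that equals $1$ on $B_{pq}$, vanishes for $|x-x_{pq}|\ge r$, and is harmonic in between. Its Dirichlet integral is $4\pi\rho_{pq}(1+o(1))$, uniformly in $p,q$. Put $c_{pq}:=(v(x_{pq})+v(x_{qp}))/2$ and
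$$
v_N:=v+\sum_I\zeta_{pq}(c_{pq}-v)\in V_N .
$$
Then $v_N\to v$ in $L_2$, and $v_N=v$ outside $S_N$. Near $x_{pq}$ we have $\nabla v_N=(1-\zeta_{pq})\nabla v+(c_{pq}-v)\nabla\zeta_{pq}$, and the first term tends to zero in $L_2(S_N)$. Therefore
$$
\delta\int_{S_N}|\nabla v_N|^2=\frac12\sum_I\ell^3k_{pq}\bigl(v(x_{pq})-v(x_{qp})\bigr)^2+o(1),
$$
and $\mathcal F_N(v_N)\to\mathcal F(v)$. We conclude that $\|G_{\mathcal F_N}-G_{\mathcal F}\|\to0$.

*Step 3: wires.* Fix a large $N$. Join each pair $B_{pq},B_{qp}$ by a polygonal arc in $\mathcal D$. As $d=3$, this can be done so that the resulting compact connected sets $K_i$ are pairwise disjoint. For small $\eta>0$, let $K_i^\eta$ be their open $\eta$-neighborhoods, and let $V_{N,\eta}$ consist of the $v\in V$ that are constant on each $K_i^\eta$.

These spaces increase as $\eta\downarrow0$, and their union is dense in $V_N$. To see this, take $v\in V_N$ and subtract a function in $C_c^\infty(\mathcal D)$ that has the appropriate constant value near each $K_i$. The remainder vanishes on the balls. It is therefore an $H^1$-limit of smooth functions in $V$ that vanish near the balls. These can be cut off near the arcs with arbitrarily small $H^1$-error, because segments have zero capacity in $\mathbb R^3$.

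Let $\mathcal F_{N,\eta}$ be the restriction of $\mathcal F_0$ to $V_{N,\eta}$. By Lemma C.1(i), $G_{\mathcal F_{N,\eta}}\to G_{\mathcal F_N}$ in norm as $\eta\to0$.

Finally, fix $\eta$ and a smooth function $\zeta\ge0$ with $\{\zeta>0\}=\bigcup_iK_i^\eta$. For $a:=\delta+t\zeta$, the operator $\widetilde L=-\nabla\cdot(a\nabla)+\widetilde\kappa^2$ belongs to $\mathfrak L$. Its form $\mathcal F_0(v)+t\int\zeta|\nabla v|^2$ increases to $\mathcal F_{N,\eta}$ as $t\to\infty$. By Lemma C.1(i), $\widetilde L^{-1}\to G_{\mathcal F_{N,\eta}}$ in norm. Choosing $N$, $\eta$ and $t$ in this order completes the proof. ∎

## Appendix D. Uniform approximation of the covariance

*Proof of Theorem 3.5.* Suppose that covariance functions $\varrho_n$ of the stated type converge to $\varrho$ uniformly on $B\times B$. After shrinking $B$, we may assume that $\varrho$ is bounded below by a positive constant on $B\times B$ and that all derivatives of $\varrho_0$ are bounded there.

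*Step 1: orthogonal measures.* Let $g_x\in L_2$ represent the functional $f\mapsto(L_n^{-1}f)(x)$, and put $h_x:=\varsigma_ng_x/\tau_n(x)$. Then $h_x\ge0$ and $\varrho_n(x,y)=(h_x,h_y)$.

Let $O$ be a ball with center $x$, radius $r$ and closure in $B$. For $f\in L_2$, write $L_n^{-1}f$ on $O$ as the sum of the solution $v_O\in H^1_0(O)$ of $L_nv_O=f$ and an $L_n$-harmonic function. By the maximum principle, there is a positive measure $\omega$ on $\partial O$ such that $g_x-\int g_y\,\omega(dy)$ represents $f\mapsto v_O(x)$. This function is non-negative and vanishes outside $O$. With $\omega^n_{x,r}(dy):=\tau_n(y)\,\omega(dy)/\tau_n(x)$, it follows that
$$
h_x-\int h_y\,\omega_{x,r}^n(dy)\quad\text{is non-negative and vanishes outside }O. \tag{D.1}
$$

Taking the inner product with $h_x$ gives $\int\varrho_n(x,y)\,\omega_{x,r}^n(dy)\le\varrho_n(x,x)$. So the measures $\omega^n_{x,r}$ have bounded mass for large $n$. By Tychonoff's theorem, they converge weakly along a subnet, for all $(x,r)$ at once, to positive measures $\omega_{x,r}$.

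Put $\Lambda_{x,r}:=\delta_x-\omega_{x,r}$. The functions in (D.1) are orthogonal for disjoint balls. Passing to the limit gives
$$
\iint\varrho\;d\Lambda_{x,r}\,d\Lambda_{y,r'}=0\qquad\text{if }r+r'<|x-y|. \tag{D.2}
$$

*Step 2: differential operators.* Let $|\omega_{x,r}|$ denote the total mass, and put
$$
N_r:=\sum_{|\alpha|\le2}\Bigl|\int(y-x)^\alpha\,\Lambda_{x,r}(dy)\Bigr|\ \ge\ \bigl|1-|\omega_{x,r}|\bigr|+r^2|\omega_{x,r}|\ >0 .
$$
On a smooth function, the second-order Taylor remainder contributes $O(r^3|\omega_{x,r}|)=O(rN_r)$ to $\Lambda_{x,r}$. Hence, along a sequence $r\to0$, the functionals $\Lambda_{x,r}/N_r$ converge to $f\mapsto(p_x(\partial)f)(x)$, where $p_x\neq0$ is a real polynomial of degree at most two. The kernel $\varrho$ is smooth off the diagonal. Letting $r\to0$ and then $r'\to0$ in (D.2), we find
$$
\bigl[p_x(\partial_1)\,p_y(\partial_2)\varrho\bigr](x,y)=0\qquad\text{for all }x\ne y\text{ in }B, \tag{D.3}
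$$
where $\partial_1$ and $\partial_2$ act on the two arguments of $\varrho$.

*Step 3: the singularity on the diagonal.* Normalize each $p_x$ so that its principal part has norm one. By Baire's theorem, there are $k\in\{0,1,2\}$ and $K>0$ such that
$$
S:=\{x\in B:\deg p_x=k,\ |p_x|\le K\}
$$
is dense in some ball. For each $j\in\mathbb N$, partition $S$ into finitely many sets on which $p_x$ varies by at most $1/j$. One of these sets is again dense in some ball.

By compactness, we obtain a polynomial $p$ of degree $k$ with the following property. For each unit vector $e$, there are $x_j\ne y_j$ in $B$ such that, with $z_j:=x_j-y_j$,
$$
z_j\to0,\qquad z_j/|z_j|\to e,\qquad p_{x_j}\to p,\qquad p_{y_j}\to p .
$$

If $k=0$, then (D.3) contradicts $\varrho>0$. Let $k\ge1$, and let $p^*$ be the principal part of $p$. Since $0<\nu<1$, we can write $\varrho_M(z)=a(|z|^2)+|z|^{2\nu}b(|z|^2)$ with entire functions $a,b$ and $b(0)\ne0$. Multiply (D.3) at $(x_j,y_j)$ by $|z_j|^{2k-2\nu}$ and let $j\to\infty$. This shows that $p^*(\partial)^2|z|^{2\nu}$ vanishes at $z=e$.

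By homogeneity, the distribution $p^*(\partial)^2|z|^{2\nu}$ is supported at the origin, so its Fourier transform is a polynomial. Away from the origin, that transform is a non-zero multiple of $p^*(\xi)^2|\xi|^{-4\beta}$. This function is even, not identically zero, and homogeneous of degree $2k-4\beta$. Hence $2k-4\beta$ is an even integer, which is impossible for $1<2\beta<2$. ∎
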